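\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{The conjugate of a quadratic-over-linear function on a polytope: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The conjugate of a quadratic-over-linear function}
\institute{}
\maketitle

\begin{abstract}
Conjugating the square of a linear function divided by a linear function, restricted to a polytope, is one step in computing the convex envelope of a bivariate piecewise quadratic function. Assuming a conjecture on the vertex where numerator and denominator both vanish, Kumar and Lucet showed that this conjugate is fractional, quadratic or linear on each member of a parabolic subdivision. We give a short elementary proof. First, we write the conjugate as the minimum over one real variable of a maximum of quadratic polynomials, one for each vertex. Then we observe that two vertices determine the minimum, so that solving one equation of degree at most two gives both the regions and the expressions. The proof does not need the conjecture and is valid in every dimension.
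\end{abstract}

\section{Introduction}
Computational convex analysis looks for algorithms and explicit formulas for transforms such as the conjugate $f^*(s)=\sup_x[\langle s,x\rangle-f(x)]$. Linear-time algorithms are available for functions sampled on a grid~\cite{lucet1997} and for convex bivariate piecewise linear-quadratic (PLQ) functions~\cite{gardiner2013,haque2018}.

A nonconvex PLQ function can be treated by first convexifying each piece. Locatelli~\cite{locatelli2016} determined the convex envelope of a bilinear function over a convex polygon, and G\"o{\ss} et al.~\cite{goss2026} extended his description to nonconvex polygons. The envelope is piecewise rational, which leads to the problem of conjugating
\begin{equation}\label{eq:r}
r(x)=\frac{\xi_1(x)^2}{\xi_2(x)}+\xi_0(x),\qquad \xi_0,\xi_1,\xi_2\text{ affine},
\end{equation}
over a polytope.

Kumar and Lucet~\cite[Theorem~2]{kumar2019} (see also~\cite{kumarthesis}) showed that, in the plane, this conjugate has a parabolic subdivision with a fractional, quadratic or linear expression on each member. They compute the image of the subdifferential separately for the interior, the vertices and the edges, solve the critical point equations on each edge, and complete the result by continuity. The subdifferential at a vertex where $\xi_1=\xi_2=0$ is the subject of their Conjecture~1, which their theorem assumes. Karmarkar and Lucet~\cite{karmarkar2026} specialize the method to the envelopes of bilinear functions over triangles, whose conjugates are piecewise quadratic, and go on to the biconjugate. We know of no other approach to the theorem for general $r$.

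The proof given here uses no subdifferential, no normal cone and no decomposition of the polytope into faces. It replaces them with a single system of inequalities in one real unknown, which covers the exceptional vertex along with all the others. The ingredients are classical. The identity $a^2/b=\max_t(2ta-t^2b)$ for $b>0$ is known in fractional programming as the quadratic transform~\cite{shen2018}. Our exchange of a minimum and a maximum is a case of the minimax theorem~\cite{sion1958}, which we verify directly by comparing left and right slopes, a test familiar from~\cite{megiddo1983}. Refinement by sign conditions is standard in real algebraic geometry~\cite{basu2006}. Our contribution is to combine them; no result from these references is assumed.

Section~\ref{s:pre} fixes the definitions. Section~\ref{s:dom} covers the domain of the conjugate with sets indexed by pairs of vertices. Section~\ref{s:conj} computes the conjugate on these sets and proves the theorem, then returns to the conjecture and to the number of pieces. Section~\ref{s:conc} concludes.

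\section{Preliminaries and notations}\label{s:pre}
We work in $\R^d$; the setting of~\cite{kumar2019} is $d=2$. Throughout, $P$ is a polytope with vertex set $V$, the function $r$ is given by~\eqref{eq:r} with $\xi_2$ not identically zero on $P$, and $f=r+I_P$ equals $r$ on $P$ and $+\infty$ elsewhere.

A point is \emph{singular} if $\xi_1$ and $\xi_2$ both vanish there. We give $\xi_1^2/\xi_2$ the value $0$ at singular points and $+\infty$ at the other zeros of $\xi_2$. The value $0$ is the limit along any segment coming from a point where $\xi_2\ne0$. Hence it agrees with the continuous extension used in~\cite{kumar2019}, and removing the singular points from $P$ would not change $f^*$.

A \emph{parabolic polynomial} is a function $\kappa\ell^2+m$ with $\kappa\in\R$ and $\ell,m$ affine. For $d=2$ these are the polynomials of degree at most two whose quadratic part has zero discriminant. A \emph{parabola} is the zero set of a nonzero parabolic polynomial, so lines are included, as in~\cite{karmarkar2026,kumar2019}. A \emph{parabolic region} is the solution set of finitely many inequalities $C_i\le0$ with $C_i$ parabolic. A \emph{parabolic subdivision} of a set is a finite family of parabolic regions whose union is that set, and in which the intersection of any two members is contained in a parabola.

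The condition on intersections can always be arranged afterwards.

\begin{lemma}[Refinement]\label{l:refine}
A finite union of parabolic regions $A_j$ has a parabolic subdivision each of whose members lies in some $A_j$.
\end{lemma}
\begin{proof}
Write $A_j=\{s: C_i(s)\le0\text{ for }i\in J_j\}$, where $C_1,\dots,C_N$ are nonzero parabolic polynomials. For each $J\subseteq\{1,\dots,N\}$ that contains some $J_j$, take
\[
R_J=\{s: C_i(s)\le0\text{ for }i\in J,\ C_i(s)\ge0\text{ for }i\notin J\}\subseteq A_j .
\]
A point $s\in A_j$ lies in $R_J$ for $J=\{i:C_i(s)\le0\}$. If $i$ belongs to exactly one of $J$ and $J'$, then $C_i$ vanishes on $R_J\cap R_{J'}$.\qed
\end{proof}

\section{The domain of the conjugate}\label{s:dom}
In this section $\xi_2\ge0$ on $P$. This is the main case; the other signs are dealt with in the proof of Theorem~\ref{t:main}. For $x\in P$ define a convex polynomial in $t\in\R$, and its derivative, by
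\[
q_x(s,t)=\langle s,x\rangle-\xi_0(x)-2t\,\xi_1(x)+t^2\xi_2(x),
\qquad
q_x'(t)=2t\,\xi_2(x)-2\xi_1(x).
\]
Both are affine in $x$. Minimizing in $t$ gives, also when $\xi_2(x)=0$,
\begin{equation}\label{eq:inf}
\langle s,x\rangle-r(x)=\inf_{t\in\R}q_x(s,t).
\end{equation}

For vertices $u$ and $v$, possibly equal, with $u$ nonsingular, let $S_{uv}$ be the set of all $s$ for which some $t\in\R$ satisfies
\begin{equation}\label{eq:sys}
q_u(s,t)=q_v(s,t)\ge q_w(s,t)\quad\text{for all }w\in V,
\qquad
q_u'(t)\le0\le q_v'(t).
\end{equation}

\begin{proposition}[Two vertices]\label{p:cover}
Let $\xi_2\ge0$ on $P$. The sets $S_{uv}$ cover $\R^d$, and $f^*(s)=q_u(s,t)$ whenever~\eqref{eq:sys} holds.
\end{proposition}
\begin{proof}
Fix $s$ and put $M(t)=\max_{w\in V}q_w(s,t)$. Some vertex has $\xi_2>0$, so the continuous function $M$ tends to $+\infty$ as $|t|\to\infty$ and has a smallest minimizer $t$. Distinct polynomials agree at only finitely many points. Hence, for some $\varepsilon>0$, $M$ equals a single $q_u(s,\cdot)$ on $[t-\varepsilon,t]$ and a single $q_v(s,\cdot)$ on $[t,t+\varepsilon]$. Since $t$ minimizes $M$, \eqref{eq:sys} holds. If $u$ were singular, $q_u(s,\cdot)$ would be constant and $t-\varepsilon$ would be a smaller minimizer. So $s\in S_{uv}$.

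Now assume~\eqref{eq:sys}. For every $x\in P$, \eqref{eq:inf} gives
\[
\langle s,x\rangle-r(x)\le q_x(s,t)\le\max_{w\in V}q_w(s,t)=q_u(s,t).
\]
Since $q_u'(t)\le0\le q_v'(t)$, some $x$ on the segment $[u,v]$ has $q_x'(t)=0$. For this $x$ both inequalities are equalities: the first because $t$ minimizes the convex function $q_x(s,\cdot)$, and the second because $q_u(s,t)=q_v(s,t)$.\qed
\end{proof}

\section{Conjugate expressions}\label{s:conj}
The three forms of~\cite{kumar2019} are the \emph{linear} form (an affine function of $s$), the \emph{quadratic} form (a polynomial of degree at most two), and the \emph{fractional} form
\begin{equation}\label{eq:frac}
\frac{\psi_1(s)}{\zeta_{00}\sqrt{\psi_{1/2}(s)}}+\psi_0(s),
\end{equation}
with $\psi_0,\psi_{1/2},\psi_1$ affine and $\zeta_{00}$ a nonzero constant. They appear when $t$ is eliminated from~\eqref{eq:sys}.

\begin{proposition}[Elimination]\label{p:elim}
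Let $\xi_2\ge0$ on $P$. Each $S_{uv}$ is a finite union of parabolic regions on each of which $f^*$ is linear, quadratic or fractional.
\end{proposition}
\begin{proof}
Every function in~\eqref{eq:sys} is an affine function of $s$ plus constant multiples of $t$ and $t^2$. In particular, the equation $q_u=q_v$ reads
\[
\alpha t^2-2\beta t+L(s)=0,\qquad \alpha=\xi_2(u)-\xi_2(v),\quad\beta=\xi_1(u)-\xi_1(v),
\]
with $L$ affine. We may assume that $S_{uv}$ is not empty.

\textbf{Case 1 ($\alpha=0$)} The system forces $t=\ell(s)$ for an affine function $\ell$. If $\beta\ne0$, take $\ell=L/(2\beta)$. If $\beta=0$, then $q_u'=q_v'$, so~\eqref{eq:sys} gives $q_u'(t)=0$; as $u$ is nonsingular, $t$ is the constant $\xi_1(u)/\xi_2(u)$. Substituting $t=\ell(s)$ turns~\eqref{eq:sys} into parabolic inequalities, the equation counting as two. So $S_{uv}$ is a parabolic region, and on it $f^*(s)=q_u(s,\ell(s))$ is linear or quadratic.

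\textbf{Case 2 ($\alpha\ne0$)} Put $c=\beta/\alpha$ and $\psi=c^2-L/\alpha$. The equation says that $\psi(s)\ge0$ and $t=c+\sigma\sqrt{\psi(s)}$ with $\sigma=\pm1$. Fix $\sigma$. Since $t^2=c^2+\psi+2c\sigma\sqrt\psi$, each inequality in~\eqref{eq:sys} becomes $A\le k\sqrt\psi$ with $A$ affine and $k$ constant, and
\[
A\le k\sqrt\psi\iff
\begin{cases}
A\le0\ \text{ or }\ A^2\le k^2\psi&\text{if }k\ge0,\\
A\le0\ \text{ and }\ A^2\ge k^2\psi&\text{if }k<0.
\end{cases}
\]
All the inequalities on the right are parabolic. So the part of $S_{uv}$ obtained from the sign $\sigma$ is a finite union of parabolic regions. On that part, expanding $q_u(s,\cdot)$ at $c$ gives
\[
f^*(s)=q_u(s,c)+\xi_2(u)\,\psi(s)+\sigma q_u'(c)\sqrt{\psi(s)}.
\]
If $q_u'(c)=0$, this is linear. Otherwise $q_v'(c)=q_u'(c)\ne0$, so the last condition of~\eqref{eq:sys} excludes $t=c$. Then $\psi>0$ on that part, and writing $\sqrt\psi=\psi/\sqrt\psi$ gives the form~\eqref{eq:frac}.\qed
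\end{proof}

We obtain \cite[Theorem~2]{kumar2019} without its conjectural hypothesis.

\begin{theorem}\label{t:main}
Let $r$ be as in~\eqref{eq:r}, $P$ a polytope, and $f=r+I_P$. Then $\dom f^*$ has a parabolic subdivision on each member of which $f^*$ is linear, quadratic or fractional. This domain is $\R^d$ if $r$ is bounded below on $P$, and is empty otherwise.
\end{theorem}
\begin{proof}
If $r$ is unbounded below on $P$, then $f^*\equiv+\infty$, so assume that it is bounded below. If $\xi_2\ge0$ on $P$, apply Propositions~\ref{p:cover} and~\ref{p:elim}, then Lemma~\ref{l:refine}.

Suppose instead that $\xi_2(p)<0$ for some $p\in P$. Every zero $z\in P$ of $\xi_2$ is singular, since otherwise $r\to-\infty$ along the segment from $p$ to $z$. If $\xi_2\le0$ on $P$, it follows that $\langle s,x\rangle-r(x)=\sup_tq_x(s,t)$, which is convex in $x\in P$. If $\xi_2$ takes both signs, its zeros form a hyperplane of the affine hull of $P$ that meets the relative interior of $P$; so $\xi_1$ is a constant multiple of $\xi_2$ on $P$, and $r$ is affine on $P$. In both cases $f^*(s)=\max_{w\in V}[\langle s,w\rangle-r(w)]$. Apply Lemma~\ref{l:refine} to the polyhedra on which the individual vertices attain this maximum.\qed
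\end{proof}

The proof is now complete. The rest of this section consists of illustrations and complements.

\begin{example}
Take $r(x)=1/x_1$ on $[1,2]\times[0,1]$, with $u=(1,0)$ and $v=(2,0)$. Then~\eqref{eq:sys} gives $t=\sqrt{-s_1}\in[1/2,1]$ and $s_2\le0$. On this set $f^*(s)=-2\sqrt{-s_1}$, which is fractional.
\end{example}

\begin{example}\label{ex:sing}
Take the data of \cite[Example~2]{kumar2019}: $r(x)=x_2^2/(x_2-x_1+1)$ on the triangle with vertices $v_1=(1,1)$, $v_2=(1,0)$, $v_3=(0,0)$. The vertex $v_2$ is singular, and
\[
q_{v_1}=s_1+s_2-2t+t^2,\qquad q_{v_2}=s_1,\qquad q_{v_3}=t^2 .
\]
The set $S_{v_3v_1}$ is empty. With $C(s)=(s_1+s_2)^2-4s_1$, the other pairs give the following.
\begin{center}
\small\setlength{\tabcolsep}{5pt}
\begin{tabular}{llll}
\toprule
$(u,v)$ & $t$ & $S_{uv}$ & $f^*(s)$\\
\midrule
$(v_1,v_1)$ & $1$ & $s_2\ge1,\ s_1+s_2\ge2$ & $s_1+s_2-1$\\
$(v_3,v_3)$ & $0$ & $s_1\le0,\ s_1+s_2\le0$ & $0$\\
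$(v_1,v_3)$ & $(s_1+s_2)/2$ & $0\le s_1+s_2\le2,\ C(s)\ge0$ & $(s_1+s_2)^2/4$\\
$(v_1,v_2)$ & $1-\sqrt{1-s_2}$ & $s_2\le1,\ 2-s_1-s_2\le2\sqrt{1-s_2}$ & $s_1$\\
$(v_3,v_2)$ & $-\sqrt{s_1}$ & $s_1\ge0,\ s_1+s_2\le-2\sqrt{s_1}$ & $s_1$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{remark}[Singular vertex]
Conjecture~1 of~\cite{kumar2019} states that at a singular vertex $z$ the subdifferential $\partial f(z)=\{s:f^*(s)\le\langle s,z\rangle-f(z)\}$ is a parabolic region. When $\xi_2\ge0$ on $P$, it is a \emph{finite union} of parabolic regions: add the inequality $q_u(s,t)\le\langle s,z\rangle-f(z)$ to~\eqref{eq:sys} and eliminate $t$ as in Proposition~\ref{p:elim}. This is presumably the intended reading, as \cite[Example~2]{kumar2019} itself lists two regions for $v_2$.

A single region does not always suffice. In Example~\ref{ex:sing} we have $f^*-s_1=C/4$ in the third row, so the arc $\{C=0,\ 0<s_1+s_2<2\}$ lies on the boundary of $\partial f(v_2)$. If $\partial f(v_2)$ were a parabolic region, one of its nonzero defining polynomials would vanish at infinitely many points of this arc, and would therefore be a constant multiple of the irreducible quadratic $C$. But $\partial f(v_2)$ contains $(1,0)$ and $(0,-1)$, where $C$ has opposite signs.
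\end{remark}

Lemma~\ref{l:refine} may create more pieces than necessary. Applying it to each $S_{uv}$ separately recovers the linear complexity announced in~\cite{kumar2019}.

\begin{proposition}[Linear size]
Let $P\subset\R^2$ have $n\ge3$ vertices and let $\xi_2\ge0$ on $P$. The subdivision in Theorem~\ref{t:main} can be chosen with $O(n)$ members, whose inequalities and expressions are computed in $O(n)$ arithmetic operations.
\end{proposition}
\begin{proof}
The affine function $x\mapsto q_x(s,t)$ can be constant only if $s$ lies in
\[
\Gamma=\{\nabla\xi_0+2t\nabla\xi_1-t^2\nabla\xi_2:t\in\R\},
\]
which is a parabola or a subset of a line. If $u$ and $v$ are distinct and not adjacent, an affine function that is maximal over $P$ at both is constant, so $S_{uv}\subseteq\Gamma$. The remaining sets $S_{uv}$ number at most $3n$. They cover $\R^2\setminus\Gamma$ and are closed by Proposition~\ref{p:elim}, so they cover $\R^2$. In~\eqref{eq:sys} it suffices to let $w$ range over the two neighbours of $u$. Proposition~\ref{p:elim} and Lemma~\ref{l:refine} therefore subdivide each of these sets in $O(1)$ operations.

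It remains to show that the sets of two different ordered pairs meet inside a parabola. Under~\eqref{eq:sys}, $q_u(s,\cdot)$ is strictly decreasing to the left of $t$ and $q_v(s,\cdot)$ is nondecreasing to its right. So $t$ is the smallest minimizer of $M$, and at a common point $s$ it is the same for both pairs. If the pairs involve at least three vertices, $x\mapsto q_x(s,t)$ is constant and $s\in\Gamma$. Otherwise they involve exactly two vertices $w\ne w'$, and either one pair has the form $(u,u)$ or the pairs are $(u,v)$ and $(v,u)$. In both cases $q_u'(t)=0$, which fixes $t$ independently of $s$. The equation $q_w(s,t)=q_{w'}(s,t)$ then confines $s$ to a line.\qed
\end{proof}

\section{Conclusion and future work}\label{s:conc}
For a nonnegative denominator, the structure of the conjugate follows from the formula $f^*(s)=\min_t\max_{w\in V}q_w(s,t)$ established in Proposition~\ref{p:cover}. The optimal $t$ solves an equation of degree at most two in which only the constant term depends on $s$. Solving it produces the three forms, and substituting the solution produces the parabolic boundaries.

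The next step toward the biconjugate of a piecewise rational function is to take the maximum of several such conjugates. This is carried out in~\cite{karmarkar2026} for the pieces that come from bivariate PLQ functions. For general pieces of the form~\eqref{eq:r}, two different square roots may have to be compared, which Proposition~\ref{p:elim} does not cover. We leave the description of the resulting boundaries to future work.

\end{document}
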